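\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\rint}{\operatorname{int}}
\newcommand{\dist}{\operatorname{dist}}
\DeclareMathOperator{\nll}{null}
\DeclareMathOperator{\Imag}{Im}

\title{On Coexistent Conservative Replicator Dynamics\\ with Four Strategies: A Short Proof of Periodicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A$ be a nonzero skew-symmetric $4\times4$ payoff matrix. Yin, Chen, and Sinopoli proved that its replicator dynamics is coexistent exactly when $A$ is singular and the digraph of $A$ has a directed cycle. They also proved that, in this case, each non-equilibrium interior trajectory is an orbitally stable periodic orbit. We give a short, self-contained proof of both statements. Under coexistence, the payoff vector of such a trajectory turns in a fixed plane, with angular speed bounded away from zero. After one turn, a one-line identity for relative entropies forces the state back to its initial value. The resulting bound on the period gives stability. We also recover the five classes of digraphs that occur under coexistence.
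\end{abstract}

\section{Introduction}\label{sec:intro}

Replicator dynamics describes a population in which the share of each strategy grows at a rate equal to its payoff minus the mean payoff~\cite{HS}. With $n$ strategies, the state $x$ lies in the simplex
$$
\Delta^{n-1}:=\Big\{x\in\R^n_{\ge0}\ \Big|\ \sum_{j=1}^n x_j=1\Big\},
$$
and a payoff matrix $A$ assigns to strategy $j$ the payoff $(Ax)_j$. In the \emph{conservative} case, one can make $A$ skew-symmetric by adding constants to its columns, which does not affect the dynamics. We take $A$ skew-symmetric throughout. The mean payoff $x^\top Ax$ is then zero, and the equations are
\begin{equation}\label{eq:rep}
\dot x_j=x_j(Ax)_j,\qquad j=1,\dots,n.
\end{equation}
The dynamics is called \emph{coexistent} if $\liminf_{t\to\infty}x_j(t)>0$ for every $j$ and every initial condition with positive entries.

\subsection{Scope and main contributions}

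For $n=4$ and $A\ne0$, Yin, Chen, and Sinopoli~\cite{YCS} determined when~\eqref{eq:rep} is coexistent and what its interior trajectories then look like. Theorems~\ref{thm:coex}--\ref{thm:periodic} below are their results, in full strength and with their numbering. The contribution of this paper is a simpler proof, in two parts.

\begin{enumerate}
\item Section~\ref{sec:coex} shows that~\eqref{eq:rep} is coexistent if and only if $\det A=0$ and the digraph of $A$ has a directed cycle. Cycles of length three and four are handled by one argument. The five digraph classes are derived afterwards and are not needed elsewhere.

\item Section~\ref{sec:interior} shows that, under coexistence, every interior point that is not an equilibrium lies on a stable periodic orbit. The proof consists of the two identities~\eqref{eq:speed} and~\eqref{eq:closing}, together with Gr\"onwall's inequality. The first identity says that the payoff vector $Ax$ keeps turning in one direction. The second says that the trajectory closes after one turn.
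\end{enumerate}

We use only linear algebra, calculus, and the basic uniqueness and continuity properties of ordinary differential equations. The phase portraits on the boundary of the simplex, which are also listed in~\cite{YCS}, are not treated here.

\subsection{Literature review}

The logarithmic first integrals of~\eqref{eq:rep} go back to Akin and Losert~\cite{AL}. The equivalence between coexistence and the existence of a positive null vector is also known~\cite{AL,KKWF}. We reprove both facts in Lemma~\ref{lem:basic}. Periodicity under coexistence was obtained with the Poincar\'e--Bendixson theorem by Boone and Piliouras~\cite{BP} for three strategies, and by Murza and Teruel~\cite{MT} for a family that corresponds to class~(V) below.

The general four-strategy proof in~\cite{YCS} selects, for each initial condition, two relative entropies whose joint level set misses the equilibria. It then verifies transversality, applies the regular value theorem and the classification of compact one-manifolds, and builds a Lyapunov function on a tubular neighborhood.

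The closest other work concerns \emph{disc games}~\cite{Bal}, in which strategies are vectors in a plane and payoffs are signed areas. We borrow this representation. Bertrand, Czarnecki, and Gidel~\cite[Proposition~1]{BCG} showed that a disc game is cyclic or transitive according to whether the origin is inside or outside the convex hull of the vectors, leaving aside the boundary case. Our proof of Theorem~\ref{thm:coex} is a variant of their observation. Lechon-Alonso et al.~\cite{LA} use the representation to reduce zero-sum replicator dynamics to a Hamiltonian system, which is planar for a single disc game; see also Alishah and Duarte~\cite{AD} on the Hamiltonian structure.

That reduction gives the shortest earlier route to periodicity that we know. One passes to new coordinates on an invariant surface, shows that the level sets of the Hamiltonian are closed curves without equilibria, and concludes that the flow runs around them. Stability in the simplex then needs a further argument that compares different surfaces. The proof below needs neither invariant surfaces nor the shape of any level set, and it obtains periodicity and stability from the same estimate.

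Its general plan is classical. In the textbook treatment of the predator--prey equations~\cite[Chapter~12]{HiS}, a trajectory winds around the equilibrium, and a first integral prevents it from spiraling. Our closing identity~\eqref{eq:closing} is a weighted form of the usual uniqueness argument for Birch's theorem on log-linear models~\cite{Birch}. That locally bounded periods imply stability is familiar from the theory of compact foliations~\cite{Ep}. What we add is the observation that the angle of $Ax$ and the two identities carry out this plan directly in the three-dimensional simplex.

\subsection{Notation}

From now on, $A=(a_{jk})$ is a nonzero skew-symmetric $4\times4$ matrix. We write $e_1,\dots,e_4$ for the standard basis, $\mathbf 1$ for their sum, $\|\cdot\|$ for the Euclidean norm, and $\ii$ for the imaginary unit. Logarithms of vectors are taken entrywise. Both $\Delta^3$ and its relative interior $\rint\Delta^3$ are invariant under~\eqref{eq:rep}. The interior equilibria form the set
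$$
K:=\nll(A)\cap\rint\Delta^3 .
$$
The digraph $\mathcal G_A$ has nodes $1,2,3,4$, with an edge $j\to k$ whenever $a_{jk}<0$. Cycles are always directed.

\section{Characterization of Coexistence}\label{sec:coex}

\subsection{The coexistence criterion}

\begin{Theorem}\label{thm:coex}
For a nonzero skew-symmetric $A\in\R^{4\times4}$, the dynamics~\eqref{eq:rep} is coexistent if and only if $\det A=0$ and $\mathcal G_A$ has a cycle.
\end{Theorem}

We begin with two standard lemmas, which are used again in Section~\ref{sec:interior}.

\begin{Lemma}\label{lem:basic}
The following statements hold.
\begin{enumerate}
\item For every $z\in\nll(A)$, the function $z^\top\ln x$ is constant along interior trajectories.
\item If $K\neq\varnothing$, there is a continuous function $m$ on $\rint\Delta^3$, constant along trajectories, such that $0<m(x)\le\min_jx_j$.
\item The dynamics is coexistent if and only if $K\ne\varnothing$.
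\end{enumerate}
\end{Lemma}

\begin{proof}
Item~1 holds because $\frac{d}{dt}z^\top\ln x=z^\top Ax=-(Az)^\top x=0$.

For item~2, fix $z\in K$, let $c:=\min_kz_k$, and put $m(x):=\exp(z^\top\ln x/c)$. All entries of $\ln x$ are negative, so $z^\top\ln x\le c\ln x_j$ for each $j$.

Item~2 shows that $K\ne\varnothing$ implies coexistence. Conversely, under coexistence an interior trajectory has all its coordinates at least some $\varepsilon>0$ for all $t\ge0$. The same is true of its averages $\bar x(T):=\frac1T\int_0^Tx(t)\,dt$. Since
$$
A\bar x(T)=\frac{\ln x(T)-\ln x(0)}{T}\longrightarrow0\qquad\text{as }T\to\infty,
$$
any limit point of the averages belongs to $K$.
\end{proof}

\begin{Lemma}\label{lem:plane}
If $\det A=0$, there are $w_1,\dots,w_4\in\C$ and $\omega>0$ such that $a_{jk}=\Imag(w_j\overline{w_k})$ and the real-linear map $\zeta(x):=\sum_kw_kx_k$ satisfies
\begin{equation}\label{eq:plane}
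(Ax)_j=\Imag\big(w_j\overline{\zeta(x)}\big),\qquad \|Ax\|^2=\omega|\zeta(x)|^2\qquad\text{for all }x\in\R^4.
\end{equation}
In particular, $Ax=0$ if and only if $\zeta(x)=0$.
\end{Lemma}

\begin{proof}
A skew-symmetric matrix has even rank, so $A$ has rank two. Let $u,v$ be an orthonormal basis of its range, which is $\nll(A)^\perp$. Then $A=\omega(vu^\top-uv^\top)$ with $\omega:=v^\top Au\ne0$. After exchanging $u$ and $v$ if necessary, $\omega>0$. Substituting $w:=\sqrt\omega\,(u+\ii v)$ gives all three formulas.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coex}]
By Lemma~\ref{lem:basic}, we may replace coexistence by the condition $K\ne\varnothing$.

\emph{Necessity.} If $A$ has a positive null vector, then $\det A=0$ and every nonzero row of $A$ has a negative entry. For an edge $j\to k$, row $k$ is nonzero because $a_{kj}>0$, so some edge leaves $k$. As $A\neq0$, there is at least one edge. Following edges from it, we eventually repeat a node and obtain a cycle.

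\emph{Sufficiency.} Take $w$ from Lemma~\ref{lem:plane}. An edge $j\to k$ means that $w_j$ and $w_k$ are nonzero and that the direction of $w_k$ is reached from that of $w_j$ by a counterclockwise turn through an angle in $(0,\pi)$. The sector swept out consists of the nonnegative combinations of $w_j$ and $w_k$. Along a cycle, these turns bring us back to the starting direction, so the sectors cover $\C$. Hence $-\zeta(\mathbf 1)=\alpha w_j+\beta w_k$ for some $j,k$ and some $\alpha,\beta\ge0$. The positive vector $z:=\mathbf 1+\alpha e_j+\beta e_k$ satisfies $\zeta(z)=0$, and so $z/(\mathbf 1^\top z)\in K$.
\end{proof}

\subsection{The five digraph classes}

Under coexistence, $\nll(A)$ is a plane that meets $\rint\Delta^3$. Thus $\nll(A)\cap\Delta^3$ is a segment with both endpoints on the boundary. The support of an endpoint specifies the face, edge, or vertex in whose relative interior it lies. Let $\mathcal C$ denote the cycle $2\to3\to4\to2$.

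\begin{Theorem}\label{thm:classes}
Suppose that $\det A=0$ and $\mathcal G_A$ has a cycle. After relabeling, exactly one row of the following table describes $\mathcal G_A$ and the endpoints of $\nll(A)\cap\Delta^3$. Every row occurs.
\begin{center}\normalfont
\begin{tabular}{cll}
Class & Edges of $\mathcal G_A$ & Supports of the endpoints\\ \hline
(I) & $\mathcal C$,\quad $4\to1\to3$,\quad $1\to2$ & $\{2,3,4\}$ and $\{1,3,4\}$\\
(II) & $\mathcal C$,\quad $4\to1\to3$ & $\{2,3,4\}$ and $\{1,3,4\}$\\
(III) & $\mathcal C$,\quad $3\to1\to4$ & $\{2,3,4\}$ and $\{1,2\}$\\
(IV) & $\mathcal C$ & $\{2,3,4\}$ and $\{1\}$\\
(V) & $1\to3\to2\to4\to1$ & $\{3,4\}$ and $\{1,2\}$
\end{tabular}
\end{center}
\end{Theorem}

\begin{proof}
The two supports are proper subsets of $\{1,2,3,4\}$, and they cover it because $K\neq\varnothing$. Up to relabeling, the four pairs in the table are the only such pairs. Each endpoint $p$ gives a relation $\sum_jp_jw_j=0$.

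A support $S$ of size three induces a $3$-cycle. Indeed, the principal submatrix on $S$ has a positive null vector, so the necessity argument above applies provided this submatrix is nonzero. If it were zero, the $w_j$ with $j\in S$ would lie on one line through $0$. The relation $\zeta(z)=0$ for $z\in K$ would put the fourth vector on that line too, giving $A=0$.

For the first pair of supports, we therefore have two $3$-cycles with a common edge. This is (I) if $a_{12}\ne0$ and (II) otherwise. For the second pair, $w_1$ is a negative multiple of $w_2$, so row~1 of $A$ is a negative multiple of row~2, which gives (III). For the third pair, $w_1=0$, which gives (IV). For the last pair, $w_1$ and $w_3$ are negative multiples of $w_2$ and $w_4$, respectively. Then $a_{12}=a_{34}=0$, while $a_{13},a_{32},a_{24},a_{41}$ have a common sign, which is nonzero because $A\ne0$. This is (V).

The five digraphs are distinguished by their numbers of edges and of $3$-cycles. To realize them, set $a_{jk}=\Imag(w_j\overline{w_k})$. With $(w_2,w_3,w_4)=(-1-\ii,1,\ii)$, the choices $w_1=-2-\ii$, $-1-\ii$, $1+\ii$, $0$ give (I)--(IV). The choice $w=(1,-1,\ii,-\ii)$ gives (V).
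\end{proof}

\section{Dynamics in the Interior}\label{sec:interior}

Throughout this section, $\det A=0$ and $\mathcal G_A$ has a cycle. Thus $K\ne\varnothing$, and we fix $m$, $w$, $\omega$, and $\zeta$ as in Lemmas~\ref{lem:basic} and~\ref{lem:plane}. As in~\cite{YCS}, a periodic orbit $\gamma$ is \emph{stable} if, for every $\varepsilon>0$, all trajectories starting in some neighborhood of $\gamma$ stay within distance $\varepsilon$ of $\gamma$ for all $t\ge0$.

\begin{Theorem}\label{thm:periodic}
If $\det A=0$ and $\mathcal G_A$ has a cycle, then each point of $\rint\Delta^3\setminus K$ lies on a periodic orbit of~\eqref{eq:rep}, and all these orbits are stable.
\end{Theorem}

The proof rests on two lemmas. The first shows that the payoff vector returns to its initial direction within a controlled time. The second shows that this direction determines the position on a trajectory.

\begin{Lemma}\label{lem:turn}
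For $x(0)\in\rint\Delta^3\setminus K$, there are $\lambda>0$ and $0<T\le 2\pi/(\omega\, m(x(0)))$ such that $Ax(T)=\lambda Ax(0)$.
\end{Lemma}

\begin{proof}
By uniqueness of solutions, the trajectory never meets an equilibrium. Hence $\zeta=\zeta(x(t))$ never vanishes and has a smooth argument $\theta(t)$. By~\eqref{eq:rep} and~\eqref{eq:plane},
\begin{equation}\label{eq:speed}
\dot\theta=\frac{\Imag(\dot\zeta\,\overline\zeta)}{|\zeta|^2}
=\frac{\sum_j\dot x_j\Imag(w_j\overline\zeta)}{|\zeta|^2}
=\omega\,\frac{\sum_jx_j(Ax)_j^2}{\sum_j(Ax)_j^2}.
\end{equation}
The last fraction is a weighted mean of the $x_j(t)$, so it is at least $m(x(t))=m(x(0))$. Therefore $\theta(T)=\theta(0)+2\pi$ for some $T$ in the stated range. Then $\zeta(x(T))=\lambda\zeta(x(0))$ with $\lambda>0$, and~\eqref{eq:plane} gives the claim.
\end{proof}

\begin{Lemma}\label{lem:close}
If $x$ and $y$ lie on the same interior trajectory and $Ay=\lambda Ax$ with $\lambda>0$, then $y=x$.
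\end{Lemma}

\begin{proof}
Let $D(y\|x):=y^\top(\ln y-\ln x)$ be the relative entropy. From $\ln s\le s-1$, which is strict for $s\neq1$, we get $D(y\|x)\ge\sum_j(y_j-x_j)=0$, with equality only if $y=x$. Now apply item~1 of Lemma~\ref{lem:basic} to the null vector $z:=y-\lambda x$. It gives
\begin{equation}\label{eq:closing}
0=(y-\lambda x)^\top(\ln y-\ln x)=D(y\|x)+\lambda D(x\|y).
\end{equation}
Both terms on the right are nonnegative, so both vanish and $y=x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:periodic}]
Lemmas~\ref{lem:turn} and~\ref{lem:close} give $x(T)=x(0)$. Thus every $x\in\rint\Delta^3\setminus K$ is periodic, with period at most $2\pi/(\omega\, m(x))$.

Let $\gamma$ be one of these orbits, and choose a compact neighborhood $N$ of $\gamma$ in $\rint\Delta^3\setminus K$. All points of $N$ have period at most $\tau:=2\pi/(\omega\min_Nm)$. Let $\Lambda$ be a Lipschitz constant on $\Delta^3$ for the vector field in~\eqref{eq:rep}. Given $y(0)\in N$, let $x(0)$ be a nearest point of $\gamma$. For each $t$, there is an $s\in[0,\tau]$ with $y(t)=y(s)$. Gr\"onwall's inequality then yields
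$$
\dist(y(t),\gamma)\le\|y(s)-x(s)\|\le e^{\Lambda\tau}\dist(y(0),\gamma).
$$
Hence $\gamma$ is stable.
\end{proof}

\begin{Remark}
The number of strategies entered the proofs of Theorems~\ref{thm:coex} and~\ref{thm:periodic} only in deducing that $A$ has rank two. So, for any $n$ and any skew-symmetric $A\in\R^{n\times n}$ of rank two, the same proofs show that~\eqref{eq:rep} is coexistent if and only if $\mathcal G_A$ has a cycle, and that every non-equilibrium interior trajectory is then a stable periodic orbit.
\end{Remark}

\section{Conclusion and Outlook}

We have reproved the coexistence criterion of~\cite{YCS} for nonzero skew-symmetric $4\times4$ payoff matrices, together with the five digraph classes and the stable periodicity of non-equilibrium interior trajectories under coexistence. The periodicity argument uses rank two only in Lemma~\ref{lem:turn}, since Lemma~\ref{lem:close} holds for skew-symmetric matrices of any size and rank. In higher rank, a non-equilibrium interior trajectory is therefore periodic exactly when its payoff vector returns to an earlier direction. Deciding when that happens requires other ideas.

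\begin{thebibliography}{99}

\bibitem{HS} J.~Hofbauer and K.~Sigmund, \emph{Evolutionary Games and Population Dynamics}, Cambridge University Press, 1998.

\bibitem{YCS} H.~Yin, X.~Chen, and B.~Sinopoli, On coexistence of conservative replicator dynamics with four strategies, arXiv:2604.06117, 2026.

\bibitem{AL} E.~Akin and V.~Losert, Evolutionary dynamics of zero-sum games, \emph{J. Math. Biol.} 20 (1984), 231--258.

\bibitem{KKWF} J.~Knebel, T.~Kr\"uger, M.~F.~Weber, and E.~Frey, Coexistence and survival in conservative Lotka--Volterra networks, \emph{Phys. Rev. Lett.} 110 (2013), 168106.

\bibitem{BP} V.~Boone and G.~Piliouras, From Darwin to Poincar\'e and von Neumann: Recurrence and cycles in evolutionary and algorithmic game theory, \emph{Proc. WINE}, 2019; arXiv:1910.01334.

\bibitem{MT} A.~C.~Murza and A.~E.~Teruel, Global dynamics of a family of 3-D Lotka--Volterra systems, \emph{Dyn. Syst.} 25 (2010), 269--284.

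\bibitem{Bal} D.~Balduzzi et al., Open-ended learning in symmetric zero-sum games, \emph{Proc. ICML}, 2019.

\bibitem{BCG} Q.~Bertrand, W.~M.~Czarnecki, and G.~Gidel, On the limitations of the Elo, real-world games are transitive, not additive, \emph{Proc. AISTATS}, 2023; arXiv:2206.12301.

\bibitem{LA} P.~Lechon-Alonso, A.~Dennehy, R.~Bai, N.~Sanchez, D.~K.~Wise, D.~Sewell, D.~Rosenbluth, and A.~Strang, Disc game dynamics: A latent space perspective on selection and learning in games, arXiv:2511.19346, 2025.

\bibitem{AD} H.~N.~Alishah and P.~Duarte, Hamiltonian evolutionary games, arXiv:1404.5900, 2014.

\bibitem{HiS} M.~W.~Hirsch and S.~Smale, \emph{Differential Equations, Dynamical Systems, and Linear Algebra}, Academic Press, 1974.

\bibitem{Birch} M.~W.~Birch, Maximum likelihood in three-way contingency tables, \emph{J. Roy. Statist. Soc. Ser. B} 25 (1963), 220--233.

\bibitem{Ep} D.~B.~A.~Epstein, Foliations with all leaves compact, \emph{Ann. Inst. Fourier} 26 (1976), 265--282.

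\end{thebibliography}
\end{document}
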